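\documentclass[a4paper,11pt]{article}
\usepackage[square,authoryear]{natbib}
\usepackage{a4wide,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ek}{\hat{\mathbb{E}}_k}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\subopt}{\mathrm{subopt}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Root-$N$ Instrumental Variable Regression\\
through a One-Step Correction of DML-IV}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
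When offline data are confounded, the effect of an action can often be recovered by two-stage \textit{instrumental variable} (IV) regression, but errors made in the first stage carry over to the second. The main theorem of Shao, Soleymani, Quinzan and Kwiatkowska (2024) asserts that their estimator, DML-IV, is root-$N$ consistent and asymptotically Gaussian whenever the first stage has effective dimension $o(N^{1/4})$. We show that this theorem is false, so it has no proof at its stated strength. For every $\alpha\in(1/4,1/2)$, we give an instance that meets its hypotheses and on which DML-IV has error of exact order $N^{-\alpha}$. We then give a short proof of a corrected theorem. Under explicit smoothness and identification assumptions, one linear IV step restores the Gaussian limit and the $O(N^{-1/2})$ suboptimality bound, with the same first-stage fits and the same rate requirement. The proof rests on one algebraic identity and one conditional variance, and invokes no general theorem on double machine learning.
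\end{abstract}

\section{Introduction}

A policy learnt from logged decisions can be misled by variables that were never recorded. If doctors give larger doses to patients who look frailer, for example, the records may suggest that the drug is harmful. An \textit{instrument}, such as a randomised prescribing guideline, moves the dose for reasons unrelated to frailty. Two-stage IV regression first learns how the data respond to the instrument, and then looks for a causal function that explains the response.

A flexible first stage usually converges more slowly than $N^{-1/2}$. \textit{Double machine learning} (DML) \citep{ccddhnr} is a general method for shielding the second stage from this error. \citet{shao24} propose an estimator of this kind, DML-IV. Their main result, Theorem~3.4, states that it is asymptotically Gaussian at rate $N^{-1/2}$, and their Theorem~3.5 deduces a suboptimality bound for the induced policy. The argument checks a list of conditions and then applies Theorem~3.3 of \citet{ccddhnr}.

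In this work, we look for a direct proof, and find that the statement must first be changed. Two conditions on that list fail in every instance, and the conclusions of both theorems fail in a simple example. We therefore do not prove the theorem as published. We prove its conclusion for an estimator that takes one extra step, with a corrected variance formula and with the regularity assumptions written out.

One observation explains both the failure and the brevity of the new proof: \textit{the DML-IV loss on a held-out fold never reads the actions or outcomes of that fold}. The loss thus cannot detect a bias in the first stage. For the same reason, the residuals of the fold remain independent and centred after its loss has been minimised, and they can be used to remove the bias.

\textbf{Novel Contributions.}
\begin{itemize}
\item We refute Theorems~3.4 and~3.5 of \citet{shao24}, using a bounded, strongly identified model and a correctly specified least-squares first stage (Theorem~\ref{thm:counter}).
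\item We show that DML-IV converges at the rate of its first stage, and in general no faster (Proposition~\ref{prop:rate}).
\item We give an elementary proof of the Gaussian limit and the suboptimality bound for the corrected estimator (Theorems~\ref{thm:main} and~\ref{thm:subopt}). The passage from effective dimension to first-stage rates is also proved in full (Lemma~\ref{lem:nuis}).
\end{itemize}

\subsection{Related Works}

\textbf{IV Regression.}
The ingredients of our correction are classical. Using the conditional mean of the model's gradient as an instrument goes back to \citet{amemiya}, and \citet{newey} estimates this instrument nonparametrically. For linear models, \citet{belloni} and \citet{chen} learn it on a separate sample, and the latter need only consistency of the learner. These are the closest precedents for Theorem~\ref{thm:main}, and our variance computation is the familiar split-sample one.

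\textbf{Double Machine Learning (DML).}
One-step estimation is due to \citet{lecam}, and \citet{schick} combines it with sample splitting. \citet{ccddhnr} construct orthogonal scores for conditional moment restrictions, of which ours is a special case. We also borrow their averaging over folds and their conditional use of Markov's inequality. Their theorem for non-linear scores relies on a maximal inequality under an entropy condition. \citet{kallus} handle a nuisance that depends on the target by computing a pilot estimate on an additional split. Here, the observation above makes both the maximal inequality and the additional split unnecessary.

\textbf{Bias of Plug-in Losses.}
It is known that plug-in IV objectives are sensitive to first-stage errors at first order. \citet{ghassami} debias the loss, and \citet{elkhoury} debias its gradient. The root-$N$ claim for the DML-IV loss nevertheless reappears in \citet{shao25} and \citet{shao26}. We know of no earlier counterexample that meets its hypotheses.

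\section{Preliminaries}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}_\infty$ for the supremum norm. The norm $\norm{f}_2$ is the root mean square of $f$ at a fresh observation, with fitted functions held fixed. Gradients are taken in $\theta$. Throughout, suprema are assumed measurable, and optimisers are assumed to exist and are selected by a fixed measurable rule.

\subsection{Contextual IV Setting}
The data are $N$ independent copies $W_i$ of $W=(C,Z,A,R)$, consisting of a context, an instrument, an action and an outcome $R=f_r(C,A)+\epsilon$. The target is $h_0(C,A)=f_r(C,A)+\E[\epsilon\mid C]$. The following collects the modelling assumptions of \citet{shao24}.

\begin{assumption}\label{ass:model}
(a) $\E[\epsilon]=0$, $Z$ is independent of $\epsilon$ given $C$, and the law of $A$ given $(C,Z)$ varies with $Z$. (b) $|R|$ and $|h_0|$ are bounded by some $B\ge1$. (c) $h_0=h_{\theta_0}$ for a family $(h_\theta)_{\theta\in\Theta}$, where $\Theta\subset\mathbb{R}^d$ is compact and has $\theta_0$ in its interior.
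\end{assumption}

Put $X=(C,Z)$, $U=R-h_0(C,A)$, $s_0(x)=\E[R\mid X=x]$ and $Tf(x)=\E[f(C,A)\mid X=x]$. Since $U=\epsilon-\E[\epsilon\mid C]$, we have
\begin{equation}\label{eq:cmr}
\E[U\mid X]=0,\qquad |U|\le2B,\qquad s_0=Th_0 .
\end{equation}

\subsection{Offline IV Bandit}
Each parameter induces a policy $\pi_\theta(c)\in\argmax_a h_\theta(c,a)$. For a test distribution of contexts, its suboptimality is
$\subopt(\pi_\theta)=\E_{c\sim\Prob_{\mathrm{test}}}[\max_a h_0(c,a)-h_0(c,\pi_\theta(c))]$.

\subsection{The DML-IV Estimator}
Fix $K\ge2$. Split the indices, independently of the data, into folds $I_1,\dots,I_K$ of size $n=N/K$. Let $\Ek$ be the average over $I_k$, and let $\norm{f}_{I_k}^2=\Ek|f|^2$. From the data outside $I_k$, the first stage learns an estimate $\hat s_k$ of $s_0$ and a conditional law $\hat F_k$ of $A$ given $X$. Set
\[
\hat T_kf(x)=\int f(c,a)\,\hat F_k(da\mid x),\qquad
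\mathcal L_k(\theta)=\norm{\hat s_k-\hat T_kh_\theta}_{I_k}^2 .
\]
In the notation of \citet{shao24}, $Th=g_0(h,\cdot)$ and $\hat T_kh=\hat g_k(h,\cdot)$. The DML-IV estimator and its single-fold versions are
\[
\hat\theta\in\argmin_{\theta\in\Theta}\frac1K\sum_{k=1}^K\mathcal L_k(\theta),
\qquad
\hat\theta_k\in\argmin_{\theta\in\Theta}\mathcal L_k(\theta).
\]

They define the \textit{effective dimension} of a function class as the square root of its log covering number in empirical $L^2$, at an unspecified radius. We take the radius to be $1/N$. Thus a class has effective dimension at most $d_N\ge1$ if, on every sample of at most $N$ points, at most $\exp(d_N^2)$ of its members suffice to form a $1/N$-net.

Their Theorem~3.4 asserts that, if Assumption~\ref{ass:model} holds and $d_N=o(N^{1/4})$ for both first-stage classes, then
\begin{equation}\label{eq:claim}
\sqrt N(\hat\theta-\theta_0)\xrightarrow{d}
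\mathcal N\big(0,\;J_0^{-1}\E[\psi\psi^\top](J_0^{-1})^\top\big).
\end{equation}
Here $\psi=(s-g(h_\theta,\cdot))^2$, $J_0$ is the Jacobian of $\E[\psi]$ in $\theta$, and both are evaluated at the truth.

\section{Convergence of DML-IV and Its Correction}

We first show that \eqref{eq:claim} cannot hold, and then state what holds in its place. The proofs are in Appendix~\ref{app:proofs}.

\subsection{The Squared Score}

By \eqref{eq:cmr}, $\psi$ vanishes almost surely at the truth, so $\E[\psi\psi^\top]=0$. Also, $\E[\psi]$ is minimised at the interior point $\theta_0$, so $J_0=0$ whenever it exists. Parts (c) and (f) of Condition~C.1 in \citet{shao24} require these two matrices to be non-degenerate. Hence they never hold, and the variance in \eqref{eq:claim} is undefined.

Changing the variance formula does not help. A minimiser responds to the \textit{gradient} of its loss, so it is the gradient that must be insensitive to the nuisance \citep{foster}. Replacing $s_0$ by $s_0+e$ changes the gradient of $\E[\psi]$ at $\theta_0$ by $-2\E[e\,T\nabla h_{\theta_0}]$, which is linear in $e$. The next example turns this sensitivity into an actual error.

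Let $C=(C_1,C_2)$ be uniform on $[0,1]^2$, let $Z$ and $\epsilon$ be uniform on $\{-1,1\}$, and let $C,Z,\epsilon$ be independent. Set
\begin{equation}\label{eq:example}
A=Z+\epsilon,\quad h_\theta(c,a)=(\theta-c_1^3)\,a,\quad
\Theta=[-1,1],\quad\theta_0=0,\quad R=h_{\theta_0}(C,A)+\epsilon .
\end{equation}
The action space is $\{-2,0,2\}$, and $\Prob_{\mathrm{test}}$ is the law of $C$. Assumption~\ref{ass:model} holds with $B=3$. The action is confounded, as $\E[\epsilon\mid A,C]=A/2$.

\begin{theorem}[Failure of root-$N$ convergence]\label{thm:counter}
Fix $\alpha\in(1/4,1/2)$ and consider model \eqref{eq:example}. There are convex classes $\mathcal S_N$ that contain $s_0$, lie within $O(N^{-\alpha})$ of it in supremum norm, and have effective dimension $o(N^{1/4})$, with the following property. If $\hat s_k$ is the least-squares fit in $\mathcal S_N$ and $\hat T_k=T$, then for some $\gamma>0$,
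\[
N^{\alpha}(\hat\theta-\theta_0)\xrightarrow{p}\gamma,
\qquad
N^{4\alpha/3}\,\subopt(\pi_{\hat\theta})\xrightarrow{p}\gamma^{4/3}.
\]
\end{theorem}

In particular, $\sqrt N(\hat\theta-\theta_0)$ diverges, so \eqref{eq:claim} fails for every choice of variance. For $\alpha=1/3$ the suboptimality has order $N^{-4/9}$. Since $h_\theta$ is $2$-Lipschitz in $\theta$, this also contradicts the $O(N^{-1/2})$ bound in their Theorem~3.5.

\subsection{Learning Causal Effects through One More Step}

Some assumption beyond Assumption~\ref{ass:model} is needed for any estimator. For instance, if $h_\theta(c,a)=\theta^2a$, the values $\theta_0=\pm1/2$ generate the same data. The proof in \citet{shao24} assumes analyticity and an identification inequality along the way. We use the following explicit counterparts.

\begin{assumption}\label{ass:reg}
There are constants $L,\kappa>0$ such that: (a) for every $(c,a)$, the map $\theta\mapsto h_\theta(c,a)$ is differentiable on an open convex set containing $\Theta$, and its gradient is $L$-Lipschitz and bounded by $L$; (b) $\norm{T(h_\theta-h_0)}_2\ge\kappa|\theta-\theta_0|$ for all $\theta\in\Theta$.
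\end{assumption}

Define $D=T\nabla h_{\theta_0}$ and $J=\E[DD^\top]$. Letting $\theta\to\theta_0$ along a unit vector $u$ in (b) gives $u^\top Ju\ge\kappa^2$, so $J$ is invertible. The first stage may use any learning method with the following accuracy.

\begin{condition}[First-stage rate $\rho_N$]\label{cond:rate}
For each $k$: (a) $\norm{\hat s_k-s_0}_2+\norm{(\hat T_k-T)h_0}_2=O_p(\rho_N)$; and (b) $\norm{(\hat T_k-T)h_\theta}_2=o_p(1)$ for each fixed $\theta\in\Theta$.
\end{condition}

Part (a), with $\rho_N=d_N/\sqrt N$, is the only use that \citet{shao24} make of the effective dimension. Their formal nuisance lemma controls $\hat T_k$ only at $h_0$, but some control elsewhere is needed. If $h_\theta(c,a)=\theta a$ and $\theta_0=0$, a point mass at $a=0$ is exact at $h_0$ and yet makes $\mathcal L_k$ constant. Both parts follow from a bound on the effective dimension for the usual learners.

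\begin{lemma}[Nuisance convergence]\label{lem:nuis}
Let Assumptions~\ref{ass:model} and~\ref{ass:reg} hold. Let $\hat s_k$ be the least-squares fit in a class that contains $s_0$ and is bounded by $B$. Let $\hat F_k$ maximise the likelihood over a class of conditional densities $p$ that contains the true density $p_0$ and satisfies $|\log(p_0/p)|\le B$ where $p_0>0$. If the first class and the class of these log-ratios have effective dimension at most $d_N=o(N^{1/2})$, then Condition~\ref{cond:rate} holds with $\rho_N=d_N/\sqrt N$.
\end{lemma}

We can now state what DML-IV achieves without modification.

\begin{proposition}[Rate of DML-IV]\label{prop:rate}
Under Assumptions~\ref{ass:model} and~\ref{ass:reg} and Condition~\ref{cond:rate}, each of $\hat\theta,\hat\theta_1,\dots,\hat\theta_K$ is within $O_p(\rho_N)$ of $\theta_0$.
\end{proposition}

This rate is attained: the instance in Theorem~\ref{thm:counter} meets these hypotheses with $L=2$, $\kappa=1$ and $\rho_N=N^{-\alpha}$. Still, an error of $o_p(N^{-1/4})$ is small enough to linearise $h_\theta$. Algorithm~\ref{alg} does so, and solves the resulting linear IV problem on the held-out actions and outcomes.

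\begin{algorithm}[ht]
\caption{DML-IV with a one-step correction}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} the data, the folds $I_k$ and the first-stage fits $\hat s_k,\hat T_k$ of DML-IV
\FOR{$k=1$ \textbf{to} $K$}
\STATE Minimise $\mathcal L_k$ to obtain $\hat\theta_k$
\STATE $\hat D_k=\hat T_k\nabla h_{\hat\theta_k}$ and
$\hat J_k=\Ek\big[\hat D_k(X)\,\nabla h_{\hat\theta_k}(C,A)^\top\big]$
\STATE $\tilde\theta_k=\hat\theta_k+\hat J_k^{-1}\,\Ek\big[\hat D_k(X)\,(R-h_{\hat\theta_k}(C,A))\big]$
\ENDFOR
\STATE \textbf{Output:} $\tilde\theta=\frac1K\sum_k\tilde\theta_k$ (or $\hat\theta_1$, if this average is undefined or outside $\Theta$)
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of the corrected estimator]\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:reg} hold. Let Condition~\ref{cond:rate} hold with $\rho_N=o(N^{-1/4})$, as it does in Lemma~\ref{lem:nuis} when $d_N=o(N^{1/4})$. Then
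\[
\sqrt N(\tilde\theta-\theta_0)=\frac1{\sqrt N}\sum_{i=1}^NJ^{-1}D(X_i)U_i+o_p(1)
\xrightarrow{d}\mathcal N(0,\Sigma),
\qquad\Sigma=J^{-1}\E[U^2DD^\top]J^{-1}.
\]
\end{theorem}

The matrix $\Sigma$ is the sandwich formula of \eqref{eq:claim} for the score $D(X)(R-h_\theta(C,A))$. The theorem also holds if every fold starts from the pooled estimator $\hat\theta$, so the correction can be applied to an existing DML-IV fit (Appendix~\ref{app:pooled}).

\subsection{Suboptimality Bounds}

The policy guarantee is restored along with the rate.

\begin{theorem}[Suboptimality of the corrected policy]\label{thm:subopt}
Under the hypotheses of Theorem~\ref{thm:main}, fix $v>\tr\Sigma$ and $\zeta\in(0,1]$. For all sufficiently large $N$, with probability at least $1-\zeta$ and for every test distribution,
\[
\subopt(\pi_{\tilde\theta})\le4L\sqrt{\frac{v\ln(2/\zeta)}{N}} .
\]
\end{theorem}

\section{Conclusion}

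DML-IV inherits the error of its first stage, and its published root-$N$ guarantees are false. One linear IV step on the held-out data restores them for smooth, identified parametric models. The proof is short because those data played no part in choosing the fold's starting point. Our results concern the guarantees and do not dispute the experiments of \citet{shao24}. Models that violate Assumption~\ref{ass:reg}, such as overparameterised second-stage networks, need a different analysis.

\begin{thebibliography}{99}
\bibitem[Amemiya(1977)]{amemiya}
T.~Amemiya. The maximum likelihood and the nonlinear three-stage least squares estimator in the general nonlinear simultaneous equation model. \emph{Econometrica}, 45, 1977.

\bibitem[Belloni et~al.(2012)]{belloni}
A.~Belloni, D.~Chen, V.~Chernozhukov and C.~Hansen. Sparse models and methods for optimal instruments with an application to eminent domain. \emph{Econometrica}, 80, 2012.

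\bibitem[Chen et~al.(2020)]{chen}
J.~Chen, D.~L.~Chen and G.~Lewis. Mostly harmless machine learning: learning optimal instruments in linear IV models. arXiv:2011.06158, 2020.

\bibitem[Chernozhukov et~al.(2018)]{ccddhnr}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21, 2018.

\bibitem[El~Khoury et~al.(2026)]{elkhoury}
F.~El~Khoury, H.~Zenati, N.~Kallus, M.~Arbel and A.~Bibaut. Parametric rates for nonparametric conditional-moment bilevel optimization. arXiv:2605.21341, 2026.

\bibitem[Foster and Syrgkanis(2019)]{foster}
D.~J.~Foster and V.~Syrgkanis. Orthogonal statistical learning. arXiv:1901.09036, 2019.

\bibitem[Ghassami et~al.(2025)]{ghassami}
A.~Ghassami, J.~M.~Robins and A.~Rotnitzky. Debiased ill-posed regression. arXiv:2505.20787, 2025.

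\bibitem[Kallus et~al.(2019)]{kallus}
N.~Kallus, X.~Mao and M.~Uehara. Localized debiased machine learning: efficient inference on quantile treatment effects and beyond. arXiv:1912.12945, 2019.

\bibitem[Le~Cam(1956)]{lecam}
L.~Le~Cam. On the asymptotic theory of estimation and testing hypotheses. \emph{Proceedings of the Third Berkeley Symposium}, 1956.

\bibitem[Liang et~al.(2015)]{liang}
T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.

\bibitem[Newey(1990)]{newey}
W.~K.~Newey. Efficient instrumental variables estimation of nonlinear models. \emph{Econometrica}, 58, 1990.

\bibitem[Schick(1986)]{schick}
A.~Schick. On asymptotically efficient estimation in semiparametric models. \emph{The Annals of Statistics}, 14, 1986.

\bibitem[Shao(2026)]{shao26}
D.~Shao. \emph{Learning Optimal and Sample-Efficient Decision Policies with Guarantees}. DPhil thesis, arXiv:2602.17978, 2026.

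\bibitem[Shao et~al.(2024)]{shao24}
D.~Shao, A.~Soleymani, F.~Quinzan and M.~Kwiatkowska. Learning decision policies with instrumental variables through double machine learning. \emph{ICML}, 2024. arXiv:2405.08498.

\bibitem[Shao et~al.(2025)]{shao25}
D.~Shao, A.~Soleymani, F.~Quinzan and M.~Kwiatkowska. Double machine learning for conditional moment restrictions: IV regression, proximal causal learning and beyond. arXiv:2506.14950, 2025.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app:proofs}

The whole second-stage argument is in Appendix~\ref{app:main}, which does not depend on the other subsections.

\subsection{$N^{-1/2}$ Convergence of the Corrected Estimator}\label{app:main}

We use Markov's inequality in conditional form. If $Y_N\ge0$ and $\E[Y_N\mid\mathcal F_N]$ is $O_p(a_N)$ or $o_p(a_N)$, then so is $Y_N$, because
$\Prob(Y_N>t)\le\E\min\{1,\E[Y_N\mid\mathcal F_N]/t\}$.
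In particular, conditioning on the first-stage fits for fold $k$ shows that Condition~\ref{cond:rate} also holds with $\norm{\cdot}_{I_k}$ in place of $\norm{\cdot}_2$.

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
For $\theta\in\Theta\setminus\{\theta_0\}$, let $u=(\theta-\theta_0)/|\theta-\theta_0|$ and
\[
q_\theta=\frac{h_\theta-h_0}{|\theta-\theta_0|}
=\int_0^1u^\top\nabla h_{\theta_0+\lambda(\theta-\theta_0)}\,d\lambda .
\]
The integral is Lipschitz in $(\theta,u)$ for the supremum norm, so the closure $\mathcal Q$ of $\{q_\theta\}$ is compact. It contains the coordinates of $\nabla h_{\theta_0}$, as $\theta_0$ is interior. We claim that
\begin{equation}\label{eq:unif}
\sup_{q\in\mathcal Q}\Big\{\norm{(\hat T_k-T)q}_{I_k}
+\big|\norm{Tq}_{I_k}-\norm{Tq}_2\big|\Big\}=o_p(1).
\end{equation}
At each fixed $q_\theta$, the expression in braces is $o_p(1)$ by Condition~\ref{cond:rate}(b) and the law of large numbers. It is also $4$-Lipschitz in $q$, since $T$ and $\hat T_k$ do not increase the supremum norm. For any $\eta>0$, a finite $\eta$-net of functions $q_\theta$ therefore bounds the supremum by $4\eta+o_p(1)$, which proves the claim.

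By Assumption~\ref{ass:reg}(b), $\norm{Tq_\theta}_2\ge\kappa$. So, with probability tending to one, $\norm{\hat T_kq_\theta}_{I_k}\ge\kappa/2$ for all $\theta$ and $k$, and then
\[
\tfrac14\kappa^2|\theta-\theta_0|^2
\le\norm{\hat T_k(h_\theta-h_0)}_{I_k}^2
\le2\mathcal L_k(\theta)+2\mathcal L_k(\theta_0).
\]
At $\theta=\hat\theta_k$, the right side is at most $4\mathcal L_k(\theta_0)$. This is $O_p(\rho_N^2)$ by Condition~\ref{cond:rate}(a), because $s_0=Th_0$. For $\hat\theta$, average the inequality over $k$ first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$ and put $t=\hat\theta_k-\theta_0$, which is $o_p(N^{-1/4})$ by Proposition~\ref{prop:rate}. By \eqref{eq:unif},
\[
\norm{\hat D_k-D}_{I_k}\le L|t|+\norm{(\hat T_k-T)\nabla h_{\theta_0}}_{I_k}=o_p(1).
\]
The functions $D$, $\hat D_k$ and $\nabla h_\theta$ are bounded by $L$, and $|\nabla h_{\hat\theta_k}-\nabla h_{\theta_0}|\le L|t|$. Hence $\hat J_k=\Ek[D\nabla h_{\theta_0}^\top]+o_p(1)$. This tends in probability to $\E[D\nabla h_{\theta_0}^\top]$, which equals $J$ by conditioning on $X$. So $\hat J_k$ is invertible with probability tending to one.

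Substituting $R=h_0+U$ into the definition of $\tilde\theta_k$ gives the identity
\begin{equation}\label{eq:key}
\hat J_k(\tilde\theta_k-\theta_0)
=\Ek[DU]+\Ek\big[(\hat D_k-D)U\big]
+\Ek\big[\hat D_k\,(h_0-h_{\hat\theta_k}+\nabla h_{\hat\theta_k}^\top t)\big].
\end{equation}
By Taylor's theorem, the last term has norm at most $L^2|t|^2/2=o_p(N^{-1/2})$.

For the middle term, let $\mathcal F_k$ be generated by the fits $\hat s_k,\hat F_k$ and by $(X_i)_{i\in I_k}$. These determine $\mathcal L_k$, hence $\hat\theta_k$, hence $\hat D_k$. Given $\mathcal F_k$, the residuals $(U_i)_{i\in I_k}$ are independent, and they are centred by \eqref{eq:cmr}. All cross terms therefore vanish, and
\[
\E\Big[\big|\Ek[(\hat D_k-D)U]\big|^2\Bigm|\mathcal F_k\Big]
\le\frac{4B^2}{n}\norm{\hat D_k-D}_{I_k}^2=o_p(N^{-1}).
\]
So the middle term is also $o_p(N^{-1/2})$.

The vectors $D(X_i)U_i$ are i.i.d., bounded and centred, so $\Ek[DU]=O_p(N^{-1/2})$. Thus \eqref{eq:key} yields
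$\tilde\theta_k-\theta_0=J^{-1}\Ek[DU]+o_p(N^{-1/2})$.
The average of the $\tilde\theta_k$ lies in $\Theta$ with probability tending to one, and it has the stated expansion. The central limit theorem finishes the proof.
\end{proof}

\subsection{Suboptimality}

\begin{proof}[Proof of Theorem~\ref{thm:subopt}]
The policy $\pi_{\tilde\theta}$ maximises $h_{\tilde\theta}$, so
$\subopt(\pi_{\tilde\theta})\le2\norm{h_{\tilde\theta}-h_0}_\infty\le2L|\tilde\theta-\theta_0|$.
Let $G\sim\mathcal N(0,\Sigma)$, and let $\lambda_j$ be the eigenvalues of $\Sigma$. Then
\[
\E\,e^{|G|^2/(4v)}=\prod_j\Big(1-\frac{\lambda_j}{2v}\Big)^{-1/2}
\le\Big(1-\frac{\tr\Sigma}{2v}\Big)^{-1/2}\le\sqrt2 .
\]
By Theorem~\ref{thm:main}, the portmanteau theorem and Markov's inequality,
\[
\limsup_{N\to\infty}\Prob\big(N|\tilde\theta-\theta_0|^2\ge4v\ln(2/\zeta)\big)
\le\Prob\big(|G|^2\ge4v\ln(2/\zeta)\big)\le\zeta/\sqrt2<\zeta.\qedhere
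\]
\end{proof}

\subsection{Failure of the Uncorrected Estimator}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
In model \eqref{eq:example}, $Th_\theta(x)=(\theta-c_1^3)z$ and $s_0(x)=-c_1^3z$. Let $M=N-n$ be the training size, and set
\[
m=\lceil N^{1-2\alpha}\rceil,\qquad
\delta=\sqrt{m/M}\sim\sqrt{K/(K-1)}\,N^{-\alpha}.
\]
Take $N$ large enough that $2\delta\le1$. Cut $[0,1]$ into $m$ equal bins, let $j(c_2)$ be the bin containing $c_2$, and define
\[
\mathcal S_N=\big\{x\mapsto s_0(x)+z\,b_{j(c_2)}\;:\;b\in[-\delta,2\delta]^m\big\}.
\]
This class is convex, contains $s_0$, and lies within $2\delta$ of it. A grid gives a $1/N$-net in supremum norm of size at most $(3\delta N+1)^m$. Hence $d_N=O(\sqrt{m\log N})=o(N^{1/4})$.\footnote{The example does not depend on our choice of radius. \citet{shao24} use $d_N$ only to make the critical radius $o(N^{-1/4})$. As $\mathcal S_N-s_0$ lies in a linear space of dimension $m$, its local Gaussian complexity at radius $r$ is at most $r\delta$, so its critical radius is at most $2\delta$. The minimised loss is at most $4\delta^2=o(N^{-1/2})$, so $\hat\theta$ is also an approximate solution of the score equation in their sense.}

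\textit{First stage.}
Let $Y=Z(R-s_0(X))=Z\epsilon(1-C_1^3)$. This variable is bounded, centred and independent of $C_2$, with variance $9/14$. Since $Z^2=1$, the squared error at a training point in bin $j$ is $(Y-b_j)^2$. The least-squares coefficients for fold $k$ are therefore
\[
\hat b_{kj}=\delta\,\chi(\bar Y_j/\delta),
\]
where $\chi$ clips to $[-1,2]$ and $\bar Y_j$ is the training mean of $Y$ in bin $j$ (zero for an empty bin).

Each bin count is binomial with mean $M/m=\delta^{-2}\to\infty$, so its ratio to $\delta^{-2}$ tends to one in probability. Given the values of $C_2$, different bins contain independent samples of $Y$. By the central limit theorem, $(\bar Y_1,\bar Y_2)/\delta$ converges in law to two independent copies of $G\sim\mathcal N(0,9/14)$. By the symmetry of $G$,
\[
\mu:=\E\,\chi(G)=\int_1^2\Prob(G>y)\,dy>0 .
\]
The bins are exchangeable, and $\chi$ is bounded and continuous. Therefore
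\[
\E\Big(\frac1m\sum_{j=1}^m\frac{\hat b_{kj}}\delta-\mu\Big)^2
\le\frac9m+\Big|\E\Big[\Big(\frac{\hat b_{k1}}\delta-\mu\Big)\Big(\frac{\hat b_{k2}}\delta-\mu\Big)\Big]\Big|
\longrightarrow0 .
\]

\textit{Second stage.}
Here $\mathcal L_k(\theta)=\Ek(\hat b_{k,j(C_2)}-\theta)^2$, so $\hat\theta=K^{-1}\sum_k\Ek\hat b_{k,j(C_2)}$. Given its training data, the $k$th fold average has mean $m^{-1}\sum_j\hat b_{kj}$ and variance at most $4\delta^2/n$. Thus $\hat\theta/\delta\to\mu$ in probability. This is the first claim, with $\gamma=\mu\sqrt{K/(K-1)}$.

\textit{Policy.}
The action $-2$ is always optimal. The learnt policy plays $-2$ when $c_1^3>\hat\theta$. It plays $2$ when $c_1^3<\hat\theta$, and then loses $4c_1^3$. On the event $\hat\theta>0$, whose probability tends to one,
\[
\subopt(\pi_{\hat\theta})=\int_0^{\hat\theta^{1/3}}4c_1^3\,dc_1=\hat\theta^{4/3}.\qedhere
\]
\end{proof}

\subsection{Effective Dimension and Nuisance Convergence}

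Bounds such as Lemma~\ref{lem:nuis} are standard. We include a proof by offset symmetrisation, in the style of \citet{liang}.

\begin{proof}[Proof of Lemma~\ref{lem:nuis}]
Let $P$ denote the population mean and $P_M$ the mean over the $M=N-n$ training points. Consider a class of functions $\ell$ with $|\ell|\le1$, $P\ell^2\le P\ell$, and effective dimension at most $d_N$. We first show that any data-dependent member $\hat\ell$ with $P_M\hat\ell\le0$ satisfies
\begin{equation}\label{eq:erm}
\E[P\hat\ell]\le16d_N^2/M+8/N .
\end{equation}
Put $u_\ell=\ell-\ell^2/4$. Then
\[
(P-P_M)u_\ell-\tfrac14(P+P_M)\ell^2=P\ell-P_M\ell-\tfrac12P\ell^2,
\]
and at $\hat\ell$ the right side is at least $\frac12P\hat\ell$. Take the expected supremum of the left side. By Jensen's inequality, it can only increase if we replace $P$ by the mean over an independent sample of size $M$. Swapping paired points of the two samples according to independent uniform signs $\xi_i$, and splitting the supremum in two, gives
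\[
\tfrac12\E[P\hat\ell]\le\frac2M\,\E\sup_\ell S_\ell,
\qquad S_\ell=\sum_{i=1}^M\big(\xi_iu_\ell(W_i)-\tfrac14\ell(W_i)^2\big).
\]
Condition on the sample. Each summand is $2$-Lipschitz in $\ell(W_i)$, so restricting to a $1/N$-net lowers the supremum by at most $2M/N$. Since $u_\ell^2\le2\ell^2$ and $\cosh y\le e^{y^2/2}$,
\[
\E_\xi\,e^{S_\ell/4}\le\exp\sum_{i=1}^M\Big(\frac{u_\ell(W_i)^2}{32}-\frac{\ell(W_i)^2}{16}\Big)\le1 .
\]
By Jensen's inequality, the expected maximum of $S_\ell$ over the net is at most $4d_N^2$. This proves \eqref{eq:erm}.

For least squares, take $\ell=[(R-s)^2-(R-s_0)^2]/(16B^2)$. This is $1/(4B)$-Lipschitz in $s$, so nets carry over and $|\ell|\le|s-s_0|/(4B)\le1$. Moreover, $P\ell=\norm{s-s_0}_2^2/(16B^2)\ge P\ell^2$. The fit has $P_M\hat\ell\le0$ because $s_0$ is in the class. Hence $\norm{\hat s_k-s_0}_2^2=O_p(d_N^2/N)$.

For maximum likelihood, take $\ell=w/(2e^B)$ with $w=\log(p_0/p)$. Again nets carry over, $|\ell|\le1$ and $P_M\hat\ell\le0$. Since $Pe^{-w}\le1$ and $|w|\le B$,
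\[
Pw\ge P(e^{-w}-1+w)\ge Pw^2/(2e^B),
\]
that is, $P\ell\ge P\ell^2$. The fitted density thus has mean Kullback--Leibler divergence $P\hat w=O_p(d_N^2/N)$. Pinsker's inequality, $(\int|p-p_0|)^2\le2\int p_0\log(p_0/p)$, applied at each $x$ gives
\[
\norm{(\hat T_k-T)h_\theta}_2^2\le2\norm{h_\theta}_\infty^2\,P\hat w .
\]
Finally, $\norm{h_\theta}_\infty\le B+L\operatorname{diam}\Theta$, so both parts of Condition~\ref{cond:rate} hold.
\end{proof}

\section{Correcting the Pooled DML-IV Estimator}\label{app:pooled}

\begin{proposition}
Theorems~\ref{thm:main} and~\ref{thm:subopt} remain true if Algorithm~\ref{alg} uses $\hat\theta$ in place of every $\hat\theta_k$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:rate} covers $\hat\theta$, so only the middle term of \eqref{eq:key} needs a new argument. It equals
\[
\Ek\big[(\hat T_k\nabla h_{\theta_0}-D)U\big]+H(\hat\theta),
\qquad H(\theta)=\Ek\big[U\,\hat T_k(\nabla h_\theta-\nabla h_{\theta_0})\big].
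\]
The first summand is $o_p(N^{-1/2})$ by the same conditional variance bound as before.

With probability tending to one, $\hat\theta$ lies in the ball $|\theta-\theta_0|\le N^{-1/4}$. Fix $\theta$ in this ball and condition on $\hat F_k$. Each coordinate of $H(\theta)$ is then a mean of $n$ independent centred variables bounded by $b=2BLN^{-1/4}$. By Hoeffding's inequality, it exceeds $y=N^{-2/3}$ in absolute value with probability at most
\[
2\exp\big(-ny^2/(2b^2)\big)=2\exp\big(-N^{1/6}/(8KB^2L^2)\big).
\]
Take a union bound over the coordinates and over a $1/N$-net of the ball with $O(N^d)$ points. Since $H$ is $2BL$-Lipschitz, $|H|=O_p(N^{-2/3})$ uniformly on the ball. Hence $H(\hat\theta)=o_p(N^{-1/2})$.
\end{proof}

\end{document}
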